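# How Far Simple Arms Determine the Gittins Index

Claude

*Autonomous unpublished manuscript*

Keener found the Gittins index $G$ of an arm whose parameter takes two values. We ask how well such two-point restrictions determine the odds $G/(1-G)$ for an arm with $g$ good states, paying 1, and $b$ bad states, paying 0. All ratios below are worst cases over distributions, priors and discount factors. For two arms with the same two-point indices, the ratio of the odds is of order $g+\log b$, and it is exactly $g$ when $b=1$. For $b=1$ it falls to $g^{1/2+o(1)}$ if the two-point restrictions are equivalent experiments, and to $g^{1/3+o(1)}$ if the three-point restrictions are. It remains $g^{1/3+o(1)}$ for $m$-point restrictions, for every fixed $m\ge3$.

## 1. INTRODUCTION

The theorem of Gittins and Jones [3] reduces a discounted bandit with independent arms to the calculation of one index for each arm. The calculation is usually numerical; Scully and Terenin [9] give a recent survey. An exception is the *simple* arm, whose parameter takes two values. Keener [5] expressed its index by a series in the errors of fixed sample tests, and Banks and Sundaram [1] also studied such arms. A larger arm contains a simple arm for each pair of its states, so one may hope to assemble its index, at least approximately, from Keener's formula.

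This note finds how far that can be done for finitely many states. A linear-fractional program in Keener's constants gives the odds of the index within a factor of order $g+\log b$, and no function of the two-point indices gives a narrower range in the worst case (Theorems 2 and 3). For arms with one bad state we also find what further local information is worth (Theorem 4). The exponent of $g$ drops from $1$ to $1/2$ when the two-point experiments are known, and to $1/3$ when the three-point experiments are known. After that it does not improve. These polynomial gaps require discount factors very close to one, as we quantify at the end.

The closest earlier work is that of Lorden [8]. He showed that, for a fixed finite family and vanishing sampling cost, tests assembled from pairwise constants are nearly Bayes. That pairwise equivalent experiments need not be equivalent is classical (see Torgersen [10]), and Linial and Nisan [7] studied an analogous question for unions of events. We know of no earlier bounds on the ratios considered here. We borrow three tools: the Hellinger process [4], the entropy bound on cumulative prediction risk [11], and mixing measures with matching moments [6].

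Our model has a parameter $\theta$ in a finite set of states. Given $\theta=i$, the observations $X_1,X_2,\dots$ are i.i.d. with law $P_i$ and density $p_i$. The discount factor is $\beta\in(0,1)$, and $N=1/(1-\beta)$. For a stopping time $1\le\tau\le\infty$ put
$$x_i(\tau)=\sum_{n\ge0}\beta^nP_i(\tau>n).$$
The $g$ states in $\mathcal G$ pay 1 and the $b$ states in $\mathcal B$ pay 0. As in [5], only the $X_n$ are observed. With positive prior weights $\pi_i$, not necessarily normalized, the odds of the Gittins index are
$$F=\frac G{1-G}=\sup_\tau\frac{\sum_{i\in\mathcal G}\pi_ix_i(\tau)}{\sum_{j\in\mathcal B}\pi_jx_j(\tau)}.\tag{1}$$
General rewards $r_i$ lead to the same quantity. The index exceeds a level $\lambda$ strictly between the extreme rewards exactly when $F>1$ for the weights $\pi_i|r_i-\lambda|$, the good states being those with $r_i>\lambda$.

Consider two arms with the same states, rewards, prior and discount factor, and mark the second with primes.

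- They are *matched* if their restrictions to each pair of states have equal indices, for all priors, rewards and discount factors.
- They are *$m$-equivalent* if their restrictions to each set of at most $m$ states are equivalent experiments in Blackwell's sense [2]. Equivalently, each nonnegative Borel function of those densities that is homogeneous of degree one has the same integral in both arms [10].

Let $D_*(g,b)$ and $D_m(g,b)$ be the suprema of $F/F'$ over matched and over $m$-equivalent pairs, with $\beta$ free. Then $D_*\ge D_2\ge D_3\ge\cdots\ge1$. Splitting a state into identical copies shows that all are nondecreasing in $g$ and $b$.

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. In this notation Keener's result [5, Theorem 2] reads as follows.

**THEOREM 1.** *For any two states,*
$$\sup_\tau\frac{x_i(\tau)}{x_j(\tau)}=K_{ij}:=\exp\sum_{n\ge1}\frac{\beta^n}{n}\|P_i^n-P_j^n\|.$$

In particular, two arms are matched if all the distances $\|P_i^n-P_j^n\|$ agree.

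## 2. STOPPING PROBLEMS FOR PAIRS OF STATES

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\Lambda=\log(2g)$.

Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We use the standard facts that $H^2\le2\|P-Q\|$, that $\|P^n-Q^n\|\le\sqrt n\,H$, and that $H^2$ is at most the Kullback–Leibler divergence. Since $H^2\ge(\sqrt{P(A)}-\sqrt{Q(A)})^2$,
$$P(A)\ge2Q(A)\quad\text{implies}\quad P(A)\le12H^2.\tag{2}$$

Suppose two laws for the whole sequence have densities $f_n,\tilde f_n$ on $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Let $H_n$ be the Hellinger distance between their conditional laws for $X_{n+1}$. For a bounded stopping time $\rho$, the squared Hellinger distance between their restrictions to $\mathcal F_\rho$ equals
$$\sum_{n\ge0}\int_{\{\rho>n\}}H_n^2\sqrt{f_n\tilde f_n}.\tag{3}$$
Indeed, the $n$th term is twice the decrease in affinity from $\mathcal F_{\rho\wedge n}$ to $\mathcal F_{\rho\wedge(n+1)}$. Thus (3) is at most 2, and by monotone convergence this bound holds for unbounded $\rho$ too.

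**LEMMA 1.** *With $H=H(P_i,P_j)$, we have $K_{ij}\le e^3(1+NH^2)$.*

*Proof.* Assume $H>0$ and put $\psi(u)=\min(u^{-1/2},u^{-2})$. For $u=nH^2$,
$$\|P_i^n-P_j^n\|\le\min(1,\sqrt u)\le1-e^{-u}+u\psi(u).$$
Since $\psi$ decreases, Theorem 1 gives
$$\log K_{ij}\le\log\frac{1-\beta e^{-H^2}}{1-\beta}+\int_0^\infty\psi\le\log(1+NH^2)+3.\qquad\square$$

**COROLLARY 1.** *For an integer $1\le t\le N$, we have $x_i(\tau)\le(2N/t)\,x_i(\tau\wedge t)$. If also $tH^2(P_i,P_j)\le2$, then $x_i(\tau\wedge t)\le Cx_j(\tau\wedge t)$.*

*Proof.* Splitting time into blocks of length $t$ gives $x_i(\tau)\le x_i(\tau\wedge t)/(1-\beta^t)$, and $1-\beta^t\ge t/(2N)$. For the second assertion, apply Theorem 1 and Lemma 1 to $\tau\wedge t$ with discount factor $\gamma=\beta(1-1/(2t))$. Here $1/(1-\gamma)\le2t$, and $\beta^n/2\le\gamma^n\le\beta^n$ for $n<t$. $\square$

Theorem 1 suggests the approximation
$$\bar F=\max\left\{\frac{\sum_{\mathcal G}\pi_iw_i}{\sum_{\mathcal B}\pi_jw_j}:\ 0<w_i\le K_{ij}w_j\text{ for all }i,j\right\}.$$

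**THEOREM 2.** *For every arm,*
$$F\le\bar F\le C\big(\log b+\min\{g,\ \Lambda\log(2N)\}\big)F.$$

*Proof.* The first inequality follows from Theorem 1. For the second, take a maximizer with $\sum_{\mathcal B}\pi_jw_j=1$. Divide the good states into the nonempty classes
$$T_y=\{i\in\mathcal G:2^y\le w_i<2^{y+1}\},\qquad y\in\mathbb Z.$$
Since $K_{ij}\le N$, there are at most $2+\log_2N$ classes.

Let $E$ denote expectation when $\theta=j\in\mathcal B$ with probability $\pi_jw_j$, and let $Q$ be the resulting law of the observations. Let $Q_y$ be their law when $\theta$ is drawn from $T_y$ in proportion to $\pi$. Define $\tau_y$ as the first time the density of $Q_y$ is at most half that of $Q$. Then $Q_y(\tau_y=\infty)\ge1/2$, so (1) gives
$$\tfrac12N\pi(T_y)\le F\sum_{\mathcal B}\pi_jx_j(\tau_y).$$
Multiplying by $2^y$ and summing,
$$\frac{N\bar F}4\le F\,E\sum_{n\ge0}\beta^n\sum_y\frac{2^y}{w_\theta}I\{\tau_y>n\}.\tag{4}$$
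If $y$ is the largest index with $\tau_y>n$, then for every $i\in T_y$ the inner sum is at most
$$2w_i/w_\theta\le2e^3\big(1+NH^2(P_i,P_\theta)\big).$$

Let $M_n$ and $M_{y,n}$ be the predictive laws of $X_{n+1}$ under $Q$ and $Q_y$. Put
$$\xi_n=H^2(P_\theta,M_n),\qquad\eta_{y,n}=H^2(M_n,M_{y,n}),$$
and let $\zeta_{y,n}$ be the mean of $H^2(M_{y,n},P_i)$ under the $Q_y$ posterior for $i$ at time $n$. Average the last bound over this posterior and use the triangle inequality for $H$. Then (4) yields
$$\bar F\le CF\Big(1+E\sum_n\xi_n+\sum_yE\sum_{n<\tau_y}(\eta_{y,n}+\zeta_{y,n})\Big).$$

By the chain rule, the expected Kullback–Leibler divergences of $P_\theta$ from $M_n$ sum to the mutual information between $\theta$ and the observations. Hence $E\sum\xi_n\le\log b$. On $\{\tau_y>n\}$ the density of $Q$ is at most twice that of $Q_y$. The same information bound, applied under $Q_y$, therefore gives
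$$E\sum_{n<\tau_y}\zeta_{y,n}\le2\log|T_y|,$$
while (3) gives $E\sum_{n<\tau_y}\eta_{y,n}\le2\sqrt2$. Finally, $\sum_y(1+\log|T_y|)$ is at most $g$ and at most $C\Lambda\log(2N)$. $\square$

The next result shows that this loss cannot be avoided by using the two-point indices in some other way.

**THEOREM 3.** *For all $g,b\ge1$,*
$$D_*(g,1)=g,\qquad c(g+\log b)\le D_*(g,b)\le C(g+\log b).$$

*Proof.* Matched arms have the same $\bar F$, so Theorem 2 gives the general upper bound. If $0$ is the only bad state and $\pi_0=1$, then
$$\max_{\mathcal G}\pi_iK_{i0}\le F\le\sum_{\mathcal G}\pi_iK_{i0},$$
whence $D_*(g,1)\le g$. By monotonicity it remains to prove $D_*(g,1)\ge g$ and $D_*(1,b)\ge c\log b$.

*One bad state.* Fix an integer $R\ge2$. Let $\mu_0=0$ and $\pi_0=1$, and for $1\le i\le g$ put
$$\mu_i=R^{1-2i},\qquad h_i=1-e^{-\mu_i},\qquad\pi_i=1/h_i.$$
With $Z$ standard exponential, the first arm observes $\mu_\theta-Z$ and the second observes $\mu_\theta+Z$. In both, $\|P_i^n-P_j^n\|=1-e^{-n|\mu_i-\mu_j|}$, so they are matched.

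In the first arm, continue forever if $X_1>0$ and otherwise stop at time 1. Then $x_0=1$ and $x_i\ge Nh_i$, so $F\ge gN$.

In the second arm $p_i'\le e^{\mu_i}p_0'$. With $T=R^{2g}$, every $\tau$ therefore satisfies
$$P_0'(\tau>n)\ge e^{-n\mu_i}P_i'(\tau>T),\qquad n<T.$$
Sum over $R^{2i-2}\le n<R^{2i}$, and then over $i$. These ranges are disjoint, so with $a=e^{-1/R}-e^{-R}$,
$$a\sum_{i=1}^g\pi_iP_i'(\tau>T)\le\beta^{-T}x_0'(\tau).$$
Since $x_i'\le T+NP_i'(\tau>T)$ and $x_0'\ge1$,
$$F'\le T\sum_{i=1}^g\pi_i+Na^{-1}\beta^{-T}.$$
Letting $\beta\to1$ and then $R\to\infty$ gives $D_*(g,1)\ge g$.

*One good state.* Let $0$ be good, with weight 1, and let $1,\dots,b$ be bad, with weights $1/b$. We may assume $b\ge4$. In the first arm a bad state reveals its name with probability $1/2$, and in all other cases the observation is blank. In the second arm the observation is $b$ independent fair bits, except that bit $j$ equals 1 in bad state $j$. In both arms $\|P_i^n-P_j^n\|=1-2^{-n}$ for $i\ne j$.

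Take $t=\lfloor\frac12\log_2b\rfloor$ and $N=2t$. Stopping at the first name shows that $F\ge N/2=t$.

In the second arm, the likelihood ratio of the bad mixture to state $0$ after $t$ observations has variance $(2^t-1)/b\le2^{-t}$ in state $0$. The two laws are thus within distance $2^{-t/2-1}\le1/t$. Writing $\bar x=\sum_{\mathcal B}\pi_jx_j'(\tau)\ge1$, Corollary 1 gives
$$x_0'(\tau)\le4x_0'(\tau\wedge t)\le4(\bar x+1)\le8\bar x.$$
Hence $F/F'\ge t/8$. $\square$

## 3. STOPPING PROBLEMS WITH ONE BAD STATE

In this section $0$ is the only bad state, $\pi_0=1$, and $H_i=H(P_i,P_0)$. We first reduce the index, up to logarithms, to a problem about a single observation.

Put $t_l=2^l$ for $l\ge0$. A *grouping* is a partition of the good states into nonempty sets $S_l$, with distinct indices $l$, such that
$$t_l\le N\qquad\text{and}\qquad t_lH_i^2\le2\quad(i\in S_l).$$
For $0<\kappa\le1$, call it *$\kappa$-tight* if each group has either $t_l\ge\kappa N$ or $t_lH_i^2\ge\kappa$ for all its members. Giving each state its largest permissible $l$ yields the *canonical* grouping, which is $\frac12$-tight.

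Let $Q_l=N\sum_{i\in S_l}\pi_iP_i$, with density $q_l$ and total mass $|Q_l|$. Define
$$\hat F=\sup\frac{\sum_lQ_l(A_l)}{1+\sum_lt_lP_0(A_l)},$$
where the $A_l$ range over events for one observation. Then
$$\hat F\le z\quad\text{if and only if}\quad\sum_l\int(q_l-zt_lp_0)^+\le z.\tag{5}$$
Taking one $A_l$ to be the whole space and the rest empty shows that
$$|Q_l|\le2t_l\hat F.\tag{6}$$

**LEMMA 2.** *For every grouping, $F\le C\Lambda\hat F$. For a $\kappa$-tight grouping, $\hat F\le C\kappa^{-1}\Lambda F$.*

*Proof.* Write $L_i(n)=p_i(X_1)\cdots p_i(X_n)$. We begin with the second assertion.

If $t_l\ge\kappa N$, let $\rho_l=\infty$. Otherwise let $\rho_l$ be the maximum over $i\in S_l$ of the first time at which $L_i(n)\le L_0(n)/2$. In this case
$$P_0(\rho_l>n)\le\sqrt2\sum_{i\in S_l}(1-H_i^2/2)^n\le\sqrt2\,g\,e^{-\kappa n/(2t_l)}.$$
In both cases $x_0(\rho_l)\le C\kappa^{-1}\Lambda t_l$, and $P_i(\rho_l=\infty)\ge1/2$ for $i\in S_l$.

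Observe $X_1$. For each $l$ with $X_1\in A_l$, run $\rho_l$ on the later observations, and stop when all these rules have stopped. This gives
$$x_i\ge\tfrac12NP_i(A_l)\quad(i\in S_l),\qquad x_0\le1+C\kappa^{-1}\Lambda\sum_lt_lP_0(A_l),$$
which proves the second assertion.

For the first, put $z=\hat F$ and $e_l=\int(q_l-zt_lp_0)^+$, so that $\sum e_l\le z$ by (5). Fix $\tau$ and a group $S=S_l$. Put $t=t_l$ and $s=\lfloor t/g^4\rfloor$. Let $Q$ be the measure $N\sum_S\pi_iP_i^\infty$ on sequences, with density $Y(n)=N\sum_S\pi_iL_i(n)$ on $\mathcal F_n$. We split $\sum_S\pi_ix_i(\tau)$ at time $s$.

By Corollary 1 and (6), the terms with $n<s$ contribute at most $Cz(t/N)x_0(\tau)$.

After a history of length $s$ with $\tau>s$, let $\tilde\tau$ be the remaining stopping time and put $u=x_0(\tilde\tau\wedge t)$. Corollary 1 gives $x_i(\tilde\tau)\le N\min(1,Cu/t)$ for $i\in S$. The terms with $n\ge s$ therefore contribute at most
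$$\beta^s\int_{\{\tau>s\}}Y(s)\min(1,Cu/t)\le\beta^sR_l+Cz\sum_{s\le n<s+t}\beta^nP_0(\tau>n),\tag{7}$$
where
$$R_l=\int_{\{\tau>s\}}\big(Y(s)-4ztL_0(s)\big)^+.$$

To bound $R_l$, let $\sigma$ be the first time at which $L_i>2L_0$ for some $i\in S$. Put
$$\rho=\tau\wedge s\wedge\sigma,\qquad J_i=\{L_i(\rho)>2L_0(\rho)\},\qquad J=\bigcup_{i\in S}J_i.$$
By (2) and (3),
$$2P_0(J_i)\le P_i(J_i)\le12\sqrt2\,H_i^2E_0\rho\le34E_0\rho/t.$$
On $J\setminus J_i$ we have $L_i(\rho)\le2L_0(\rho)$, so $P_i(J)\le\sum_{j\in S}P_j(J_j)$. With (6) this gives
$$Q(J)\le68gzE_0\rho.\tag{8}$$

Let $B=\{\tau>s,\ Y(s)>4ztL_0(s)\}$, so that $R_l=Q(B)-4ztP_0(B)$. By (6), some $L_i(s)$ exceeds $2L_0(s)$ on $B$. Hence $B\subset J$.

For each history up to $\rho$, let $\varphi$ be the probability of $B$ when that history is continued with observations from $P_0$. Continuing with $P_i$, $i\in S$, changes this probability by at most $\sqrt s\,H_i\le\sqrt2/g^2$. Thus
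$$R_l\le\int_J\varphi\,(dQ-4zt\,dP_0)+\sqrt2\,g^{-2}Q(J).$$
On $\{\rho>n\}$ we have $Y(n+1)\le2L_0(n)q_l(X_{n+1})$. The part of the integral over $\{\rho=n+1\}$ is therefore at most $2e_lP_0(\rho>n)$. Using (8) and $\beta^sE_0\rho\le x_0(\tau)$, we obtain
$$\beta^sR_l\le(2e_l+100z/g)\,x_0(\tau).$$

Now sum over the groups. There are at most $g$ of them, and $\sum t_l\le2N$. A given $n$ occurs in the last sum of (7) only if $(n+1)/2\le t_l<(n+1)g^4$, hence for at most $C\Lambda$ groups. It follows that $\sum_{\mathcal G}\pi_ix_i(\tau)\le C\Lambda z\,x_0(\tau)$. $\square$

Arms that are 2-equivalent have the same canonical grouping, and their values of $\hat F$ can be compared by moments.

**LEMMA 3.** *For the canonical grouping, $\hat F\le49g^{1/2}\hat F'$ if the arms are 2-equivalent, and $\hat F\le62g^{1/3}\hat F'$ if they are 3-equivalent.*

*Proof.* Scale the good weights so that $\hat F'=1$. Then $|Q_l|\le2t_l$, and the numbers $e_l'=\int(q_l'-t_lp_0')^+$ have sum at most 1. For $i\in S_l$ define, in either arm,
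$$u_i=N\pi_ip_i\,I\{p_i>2p_0\},\qquad v_i=\min(u_i,t_lp_0),\qquad V_l=\sum_{i\in S_l}v_i.$$
Then $q_l\le4t_lp_0+\sum_{S_l}u_i$. By (2), $\int V_l\le24|Q_l|/t_l\le48$ in both arms. By 2-equivalence,
$$\sum_i\int(u_i-v_i)=\sum_l\sum_{i\in S_l}\int(u_i'-t_lp_0')^+\le\sum_le_l'\le1.$$
For $\Gamma\ge1$, put $W_l=\int(V_l-\Gamma t_lp_0)^+$. We have shown that
$$\sum_l\int\big(q_l-(4+\Gamma)t_lp_0\big)^+\le1+\sum_lW_l.\tag{9}$$
Always $W_l\le48$, and $W_l=0$ when $|S_l|\le\Gamma$. Taking $\Gamma=g^{1/2}$, the first assertion follows from (5) and (9).

Now assume 3-equivalence. The integral $\int V_l^2/(t_lp_0)$, with integrand zero where $p_0=0$, is the same in both arms. This is because it expands into integrals of homogeneous functions of at most three densities. In the second arm, apply
$$y^2\le y+|S_l|(y-1)^+\qquad(0\le y\le|S_l|)$$
to $y=V_l'/(t_lp_0')$. The common integral is then at most $48+|S_l|e_l'$. Since $(y-\Gamma)^+\le y^2/(4\Gamma)$,
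$$W_l\le\frac{48+|S_l|e_l'}{4\Gamma}.$$

Take $\Gamma=g^{1/3}$. At most $\Gamma$ groups have more than $\Gamma^2$ members, and they contribute at most $48\Gamma$ to (9). At most $\Gamma^2$ groups have size in $(\Gamma,\Gamma^2]$, and they contribute at most $49\Gamma/4$. The second assertion follows from (5). $\square$

Both exponents are sharp, and the second cannot be lowered by increasing $m$.

**THEOREM 4.** *For all $g\ge1$,*
$$c\,g^{1/2}\Lambda^{-2}\le D_2(g,1)\le C\,g^{1/2}\Lambda^2.$$
*For each $m\ge3$ there is $c_m>0$ such that, for all $g\ge1$,*
$$c_m\,g^{1/3}\Lambda^{-3}\le D_m(g,1)\le C\,g^{1/3}\Lambda^2.$$
*The lower bounds hold for arms with finitely many possible observations.*

*Proof.* The upper bounds follow from Lemmas 2 and 3. For the lower bounds, monotonicity allows us to take $g=r^2$ and $g=r^3$, respectively, with $r\ge4$ an integer. Both constructions use $r$ groups $S_1,\dots,S_r$ of equal size, with
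$$N=2^r,\qquad\pi_i=\frac{t_l}{N|S_l|}\quad(i\in S_l).$$
Thus $Q_l$ is $t_l$ times the average of the $P_i$ over $S_l$.

*The case $m=2$.* Let $|S_l|=r$ and $h_l=1/(2t_l)$. Given the state, an observation consists of independent bits. Group $l$ has one bit $U_l$, and one bit $B_i$ for each $i\in S_l$. Each of these bits is either *high*, equal to 1 with probability $h_l$, or *low*, equal to 1 with probability $h_l/r$.

In the first arm, $U_l$ is high exactly when $\theta\in S_l$, and $B_i$ is high exactly when $\theta\ne i$. The second arm exchanges high and low throughout.

Take two distinct states. If neither lies in $S_l$, they agree on all bits of group $l$. Otherwise they disagree on exactly two, one high under each state. Exchanging high and low merely interchanges these two bits and alters bits that carry no information about the pair. The arms are therefore 2-equivalent.

For $i\in S_l$ we have $H_i^2\le4h_l$. Applying (2) to $\{U_l=1\}$ in the first arm gives $H_i^2\ge h_l/12$. So the $S_l$ form a $\frac1{24}$-tight grouping. The events $A_l=\{U_l=1\}$ give
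$$\hat F\ge\frac{r/2}{1+1/2}=\frac r3.$$

In the second arm, $p_i'\le2(1+rB_i)p_0'$. Hence $q_l'\le2t_l(1+Z_l)p_0'$, where $Z_l=\sum_{S_l}B_i$ is binomial $(r,h_l/r)$ in state $0$. Since $(Z_l-1)^+\le\binom{Z_l}2$,
$$\sum_l\int(q_l'-4t_lp_0')^+\le\sum_l2t_lE_0'(Z_l-1)^+\le\sum_lt_lh_l^2\le1.$$
Thus $\hat F'\le4$, and Lemma 2 gives $F/F'\ge cr\Lambda^{-2}$.

*The case $m\ge3$.* Let $|S_l|=r^2$. Constants may now depend on $m$. Consider the $m+2$ nodes
$$0<r^{-2}<r^{-1}<a_1<\dots<a_{m-1},$$
where the $a_j$ are fixed points of $[\frac12,1]$. Give the node $f$ the divided difference weight $\omega_f=\prod_{\tilde f\ne f}(f-\tilde f)^{-1}$, the product being over the other nodes. These weights alternate in sign and annihilate polynomials of degree at most $m$. Their sizes are of exact order $r^3,r^3,r^2,1,\dots,1$.

Put mass $\varepsilon|\omega_f|/r^3$ at $f$. Let $\nu$ consist of the masses at the first, third, fifth, … nodes, and let $\nu'$ consist of the rest. The two measures have equal moments of orders $0,\dots,m$. Choose $\varepsilon>0$, depending only on $m$, so that
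$$\int(1+r^2f)\,d\nu=\int(1+r^2f)\,d\nu'\le1.\tag{10}$$
Then $c/r\le\nu\{1/r\}\le C/r$, while $\nu'$ has mass at most $Cr^{-3}$ away from $r^{-2}$.

Given the state, an observation has one independent component for each group. Component $l$ is either blank or a pair $(f,A)$, with $f$ a node and $A\subset S_l$. In the first arm, state $j$ gives this pair the probability
$$t_l^{-1}\,\nu\{f\}\,f^{|A|}(1-f)^{r^2-|A|}\times\begin{cases}r^2,&j\in A,\\1,&j\notin A.\end{cases}$$
By (10), these probabilities sum to at most $1/t_l$, and the blank takes the remainder. The second arm uses $\nu'$ in place of $\nu$.

Let $M$ be a set of at most $m$ states. Recording, for each component, either the blank or $A\cap M$ gives a statistic sufficient for $M$. Its law under each state of $M$ involves only moments of $\nu$ of order at most $m$. Hence the arms are $m$-equivalent.

A state $i\in S_l$ differs from $0$ only in component $l$, so $H_i^2\le2/t_l$. In the first arm, let $A_l$ be the event that this component has $f=1/r$. Then
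$$t_lP_0(A_l)=\nu\{1/r\}\le C/r,\qquad t_lP_i(A_l)\ge r\,\nu\{1/r\}\ge c.$$
By (2) the grouping is $c$-tight, and these events give $\hat F\ge cr$.

In the second arm, $q_l'/(t_lp_0')$ is at most 1 when component $l$ is blank, and at most $1+|A|$ when it is $(f,A)$. Let $Z$ be binomial $(r^2,r^{-2})$. For $z\ge1$,
$$\int(q_l'-zt_lp_0')^+\le E(1+Z-z)^++Cr^{-3}\cdot r^2\le6e^{-z}+C/r,$$
where we used $y^+\le e^{y-1}$ and $Ee^Z\le e^{e-1}$. Summing over the $r$ groups and applying (5) gives $\hat F'\le C\log r$. Lemma 2 now yields $F/F'\ge cr\Lambda^{-3}$. $\square$

We close with some consequences and limits of these results. When $g=b=1$, we have $\bar F=F$ and recover Keener's formula. That formula is symmetric in the two distributions, but enlarging the two sides has very different effects: $D_*(g,1)=g$, whereas $D_*(1,b)$ is of order $1+\log b$.

The two arms in the last construction have equal indices for every prior supported on at most $m$ states, whatever the rewards and discount factor. So even an exact extension of Keener's formula to $m$-point priors would leave a factor $g^{1/3-o(1)}$ undetermined for larger ones.

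The long horizons in the examples are needed. By Theorem 2, a ratio $D$ between matched arms with one bad state forces $\log(2N)\ge cD/\Lambda$. The examples for Theorem 4 meet this bound on $\log N$ up to powers of $\Lambda$.

The lower bounds of Theorem 4 hold for every $b$, by monotonicity. Its upper bounds are proved only for $b=1$, and we do not know whether the exponents $1/2$ and $1/3$ remain correct when there are several bad states.
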